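# Integrability along Curves and Almost Steepest Descent in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Let $f$ be a proper lower semicontinuous convex function on an arbitrary Banach space. We prove that any two points of $\operatorname{dom}\partial f$ are joined inside $\operatorname{dom}\partial f$ by a Lipschitz curve whose velocity is uniformly as close as desired to that of the segment. Along this curve $f$ is the integral of its subgradients. For each $\varepsilon\in(0,1)$, every point of $\operatorname{dom}\partial f$ is the origin of a minimizing curve which descends, at every instant, at $1-\varepsilon$ times the steepest rate or better. The construction extends to maximal monotone operators of type (D). It also shows that the range of $\partial f$ is a length space.

*Keywords:* Convex function, subdifferential, integrability, steepest descent curve, maximal monotone operator, doubly nonlinear equation.

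*2020 Mathematics Subject Classification:* 47H05, 49J53, 52A41, 34G25, 46B20.

## 1. Introduction

Konstantinov and Zlateva [11] showed that the finite chains in Rockafellar's integration formula can be produced by a descent algorithm, their Epsilon Subdifferential Method (ESM). A step of ESM goes from $x_i$ to an approximate minimizer of $f+K\|\cdot-x_i\|$, where $K$ is computed from a tolerance.

Two questions arise. Can the chains be replaced by curves, so that the formula becomes the fundamental theorem of calculus? Does the descent have a counterpart in continuous time in every Banach space? We answer both by a variant of ESM in which the values of $K$ are prescribed.

Given a proper lower semicontinuous convex function $F$ bounded below, a point $a_0$, numbers $K_0>\dots>K_N=0$ and $\delta>0$, for $i=1,\dots,N$

- find $a_i$ and $P_i\in\partial F(a_i)$ such that $-P_i$ lies within $\delta$ of $K_i\,\partial\|\cdot\|(a_i-a_{i-1})$;
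- if $a_i$ minimizes $F$, stop.

We do not extract a limit from finer and finer runs, which would require compactness. Instead, we replace each link of a chain by a run of the method on $\mathbb R\times X$. The function and the norm are chosen so that the run ends exactly at the end of the link and all its steps point nearly along the link. When this is repeated, both the velocities and the subgradients converge uniformly.

The argument works for a maximal monotone operator $A:X\rightrightarrows X^*$ of Gossez type (D). This class contains the subdifferentials of all proper lower semicontinuous convex functions on all Banach spaces, and all maximal monotone operators on reflexive spaces.

An *arc of $A$* on an interval $I$ is a pair of maps $u:I\to X$, $\xi:I\to X^*$ such that
$$\xi(t)\in A(u(t)),\qquad u(t)-u(s)=\int_s^t\dot u\qquad\text{for all } s,t\in I,$$
where $\dot u:I\to X$ and $\xi$ are right continuous and have left limits in norm. Thus $\dot u$ is the right derivative of $u$, and $u$ is differentiable outside a countable set, even if $X$ lacks the Radon-Nikodým property.

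Our main result is a Brøndsted-Rockafellar theorem for a whole segment, with the displacement measured in the Lipschitz norm.

**Theorem 1.1.** *Let $X$ be a Banach space and let $A:X\rightrightarrows X^*$ be maximal monotone of type (D). Let $p\in A(x)$, $q\in A(y)$, and let $\lambda,\kappa>0$ satisfy $\lambda\kappa>\langle q-p,y-x\rangle$. Then there is an arc $(u,\xi)$ of $A$ on $[0,1]$ with $u(0)=x$, $u(1)=y$ and*
$$\|\dot u(t)-(y-x)\|\le\lambda,\qquad \operatorname{dist}\big(\xi(t),[p,q]\big)\le2\kappa\qquad\text{for all }t\in[0,1].\tag{1}$$

The constant $2$ cannot be lowered below $1/2$, and corners of $u$ cannot be avoided even in Hilbert space, see Section 4. The first consequence is the continuous form of Rockafellar's formula.

**Theorem 1.2.** *Let $f$ be a proper lower semicontinuous convex function on a Banach space, let $x,y\in\operatorname{dom}f$ and $\varepsilon>0$. There is an arc $(u,\xi)$ of $\partial f$ on $(0,1)$ such that $u(0+)=x$, $u(1-)=y$, the length of $u$ is at most $\|y-x\|+\varepsilon$, the function $\|\xi\|\,\|\dot u\|$ is integrable, and*
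$$f(y)-f(x)=\int_0^1\langle\xi(t),\dot u(t)\rangle\,dt .$$

The second consequence is an approximate form of the Kōmura-Brézis existence theorem. It needs neither compactness nor any property of the norm. We write $|\partial f|(x):=\operatorname{dist}(0,\partial f(x))$ for the slope.

**Theorem 1.3.** *Let $X$ and $A$ be as in Theorem 1.1, let $p_0\in A(x_0)$, $m>0$ and $\varepsilon\in(0,1)$. There is an arc $(u,\xi)$ of $A$ on $[0,\infty)$ with $u(0)=x_0$ such that for every $t\ge0$*
$$\|\dot u(t)\|\le\|\xi(t)\|^m,\qquad\langle\xi(t),\dot u(t)\rangle\le-(1-\varepsilon)\|\xi(t)\|^{m+1},\qquad\|\xi(t)\|\le(1+\varepsilon)\|p_0\|.\tag{2}$$
*If $A=\partial f$ with $f$ proper, lower semicontinuous and convex, then $f(u(t))\to\inf f$ as $t\to\infty$, the velocity vanishes only at minimizers of $f$, and*
$$\frac{d^+}{dt}f(u(t))\le-(1-\varepsilon)\,|\partial f|(u(t))\,\|\dot u(t)\|\qquad\text{for every }t\ge0.\tag{3}$$

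One cannot take $\varepsilon=0$, as a continuous linear functional which does not attain its norm shows. Put $J_r:=\partial(\|\cdot\|^r/r)$. For $\varepsilon=0$ and $m=1/(r-1)$, the first two conditions in (2) say exactly that $J_r(\dot u)+\xi\ni0$. In uniformly smooth spaces we obtain exact solutions after a small change of the right hand side.

**Corollary 1.4.** *Let $X$ be a uniformly smooth Banach space, $A:X\rightrightarrows X^*$ maximal monotone, $x_0\in\operatorname{dom}A$ and $r>1$. For every continuous $b:[0,T]\to X^*$ and every $\varepsilon>0$ there is an arc $(u,\xi)$ of $A$ on $[0,T]$ with $u(0)=x_0$ and $\|J_r(\dot u(t))+\xi(t)-b(t)\|\le\varepsilon$ for all $t$.*

*In particular, the problem $J_r(\dot u)+A(u)\ni b$, $u(0)=x_0$, has a Lipschitz solution for a dense set of $b$ in $L^s(0,T;X^*)$, $1\le s<\infty$.*

For $X=L^r$ this is the equation $|u_t|^{r-2}u_t+A(u)\ni b$. Finally, the estimate of the length has a dual version.

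**Theorem 1.5.** *Let $f$ be a proper lower semicontinuous convex function on a Banach space and let $\varepsilon>0$. Any two points $(x,p)$, $(y,q)$ of $\operatorname{gph}\partial f$ are joined by a norm continuous path in $\operatorname{gph}\partial f$ whose second component has length at most $\|q-p\|+\varepsilon$.*

*In particular, any two norm attaining functionals $p,q$ are joined by a path of norm attaining functionals of length at most $\|q-p\|+\varepsilon$.*

We now recall the earlier work. In Hilbert space, Minty's parametrization [15] gives Lipschitz curves of almost minimal length in $\operatorname{dom}A$, because the resolvent is nonexpansive. In reflexive spaces Rockafellar [22] proved that the domain and the range are virtually convex. In general Banach spaces, the integration formula of [20, 11] is stated with finite chains.

De Bernardi and Veselý [6] proved pathwise connectedness of the support points of bounded closed convex sets in dimension at least two. Veselý [24] proved that $\operatorname{dom}\partial f$ is pathwise connected, and that the range is too if $X$ has a Fréchet smooth renorming. These results provide continuous paths, with no bound on their length. Rmoutil [19] showed that the norm attaining functionals may contain no two-dimensional subspace.

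The evolution problem in Hilbert space is solved by the theory of Kōmura [10] and Brézis [2]. The contraction property behind that theory fails for other norms, see Ohta and Sturm [16]. The standard existence results for general norms [4, 1, 7] rely on compactness; see also [18] for a recent variational approach. When compactness is absent, the theorems on determination by slopes [23, 5, 9] are proved without descent curves. To our knowledge, (1) is new even in Hilbert space, and curves satisfying (3) were not known to exist in general Banach spaces.

We take from [11] the form of the step and the idea of steering the method by a penalty with a sharp minimum. The added time variable, the choice of the norm and of the penalty, and the repeated replacement of links are introduced here.

Section 2 collects the tools. Section 3 analyses the method. Sections 4 to 7 contain the proofs of the results stated above.

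## 2. Preliminaries and notations

All Banach spaces are real. We denote by $B^*$ the closed unit ball of $X^*$ and by $[p,q]$ the segment with ends $p$ and $q$. For $s\in\mathbb R$ put $s_+:=\max\{s,0\}$. The subdifferential of the norm at $z$ is
$$S(z):=\{j\in B^*:\ \langle j,z\rangle=\|z\|\},$$
and $J_r(z)=\|z\|^{r-1}S(z)$.

We use Ekeland's principle, the sum rule for a continuous convex summand, and Fenchel-Rockafellar duality, all in [26]. We also use the Brøndsted-Rockafellar Theorem [3]: if $f$ is proper, lower semicontinuous and convex, and $f(x)+f^*(p)-\langle p,x\rangle\le\delta$, then there is $p'\in\partial f(x')$ with $\|x'-x\|\le\sqrt\delta$ and $\|p'-p\|\le\sqrt\delta$.

A maximal monotone operator is *of type (D)* if every point of $X^{**}\times X^*$ which is monotonically related to its graph is the weak$^*\times$norm limit of a bounded net from the graph. From now on $A$ denotes such an operator. We use only its monotonicity, the norm closedness of its graph, and the following known fact. All three properties persist when a constant functional is subtracted from $A$.

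**Proposition 2.1.** *Let $\psi:X\to\mathbb R$ be convex and continuous, with $\psi(u)/\|u\|\to\infty$ as $\|u\|\to\infty$. Then $0$ belongs to the norm closure of the range of $A+\partial\psi$.*

For $A=\partial f$ this follows from Ekeland's principle and the sum rule, since $f+\psi$ is bounded below. So our results on subdifferentials do not depend on the theory of type (D). For reflexive $X$ the proposition follows from [21]. In general, $A+\partial\psi$ is maximal monotone of type (D) by the sum theorem of [25] and the equivalences in [13, 14]. It is coercive after a translation, so its range is dense by Gossez's theorem [8], see also [17, Section 3].

The next lemma makes each step of the method possible. In it, $\mathbb R\times X$ carries any norm which gives the product topology.

**Lemma 2.2.** *Suppose that $0\in A(y)$. Let $x,v\in X$ and $M(t,z):=tv+z$. Let $H:\mathbb R\times X\to\mathbb R$ be convex and Lipschitz, with $H(t,z)\ge c|t|-C$ for some $c,C>0$. For every $\delta>0$ there are $a\in\mathbb R\times X$, $\zeta\in A(x+Ma)$ and $Q\in\partial H(a)$ with $\|M^*\zeta+Q\|\le\delta$.*

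**Proof.** The function $\varphi(u):=\min_tH(t,u-x-tv)$ is convex, Lipschitz and bounded below. Put $D:=\varphi(y)-\inf\varphi$.

For $s>0$ apply Proposition 2.1 to $\varphi+\frac s2\|\cdot-y\|^2$. We get $u\in X$, $\zeta\in A(u)$, $\omega\in\partial\varphi(u)$ and $j\in J_2(u-y)$ with $\|\zeta+\omega+sj\|\le s$. With $d:=\|u-y\|$ we have
$$-D\le\langle\zeta+\omega,u-y\rangle\le-sd^2+sd .$$
Hence $d\le1+\sqrt{D/s}$ and $\|\zeta+\omega\|\le2s+\sqrt{Ds}$.

Choose $a$ with $x+Ma=u$ and $H(a)=\varphi(u)$. For every $a'$,
$$H(a')\ge\varphi(x+Ma')\ge H(a)+\langle\omega,M(a'-a)\rangle .$$
So $Q:=M^*\omega\in\partial H(a)$, and it suffices to take $s$ small. $\square$

The following form of the Brøndsted-Rockafellar property is known, see [12]. We derive it from Proposition 2.1.

**Lemma 2.3.** *Let $\varepsilon\ge0$ and suppose that $\langle\zeta-\bar p,u-\bar x\rangle\ge-\varepsilon$ whenever $\zeta\in A(u)$. If $\alpha,\mu>0$ and $\alpha\mu>\varepsilon$, then there is $(u,\zeta)\in\operatorname{gph}A$ with $\|u-\bar x\|\le\alpha$ and $\|\zeta-\bar p\|\le\mu$.*

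**Proof.** Put $s:=\mu/\alpha$ and apply Proposition 2.1 to $\frac s2\|\cdot-\bar x\|^2-\bar p$. For any $\delta>0$ we get $\zeta\in A(u)$ and $j\in J_2(u-\bar x)$ with $\|\zeta-\bar p+sj\|\le\delta$. For $d:=\|u-\bar x\|$ this gives $sd^2-\delta d\le\varepsilon$. Therefore
$$d\le\sqrt{\varepsilon/s}+\delta/s,\qquad\|\zeta-\bar p\|\le\sqrt{\varepsilon s}+2\delta .$$
Since $\sqrt{\varepsilon/s}<\alpha$ and $\sqrt{\varepsilon s}<\mu$, a small $\delta$ gives the claim. $\square$

**Lemma 2.4.** *Let $(u,\xi)$ be an arc of $\partial f$. Then $f\circ u$ is locally Lipschitz, and its right derivative equals $\langle\xi(t),\dot u(t)\rangle$ at every $t$ other than the right end of the interval.*

**Proof.** The maps $\xi$ and $\dot u$ are locally bounded and right continuous. Both claims follow from
$$\langle\xi(s),u(t)-u(s)\rangle\le f(u(t))-f(u(s))\le\langle\xi(t),u(t)-u(s)\rangle.\qquad\square$$

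An increasing affine change of time turns an arc into an arc. Arcs can also be concatenated. At a junction we keep the values of $\dot u$ and $\xi$ from the later arc.

## 3. Properties of the method

A *link* consists of two points $(x,p),(y,q)\in\operatorname{gph}A$ and a *duration* $\tau>0$. Its *values* are $p$ and $q$. Its *velocity*, *defect* and *jump* are, respectively,
$$v:=\frac{y-x}{\tau},\qquad\rho:=\langle q-p,v\rangle\ge0,\qquad\|q-p\| .$$
A *chain* is a finite sequence of links, each of which starts at the point of $X$ where the previous one ends. The two values at a junction may differ. A chain *replaces* the link above if it leads from $x$ to $y$ and its durations add up to $\tau$.

The next lemma is the main step. It makes all the defects arbitrarily small, at a price which does not depend on how small they become.

**Lemma 3.1.** *Consider a link as above. Let $\lambda,\kappa,\eta>0$ and $\lambda\kappa>\rho$. The link can be replaced by a chain in which every link has*

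(i) *velocity within $\lambda$ of $v$;*

(ii) *values in $[p,q]+2\kappa B^*$;*

(iii) *defect at most $\eta$.*

**Proof.** Replacing $A$ by $A-q$, we may assume that $q=0$. Then $\langle p,v\rangle=-\rho$. Equip $\mathbb R\times X$ and its dual with the mutually dual norms
$$|(t,z)|:=\max\{|t|,\|z\|/\lambda\},\qquad|(\beta,\pi)|_*=|\beta|+\lambda\|\pi\| .$$
Let $M(t,z):=tv+z$, so that $M^*\zeta=(\langle\zeta,v\rangle,\zeta)$. Put $\bar a:=(\tau,0)$ and note that $x+M\bar a=y$.

Fix $c>0$ with $\rho+2c<\lambda\kappa$ and define the penalty
$$g(t,z):=c|t-\tau|+\kappa\|z\|+\langle-p,z\rangle_+ .$$
Choose $N\in\mathbb N$ and $\delta\in(0,c)$ with $(\rho+c)/N+2\delta\le\eta$. Put $K_i:=(1-i/N)(\rho+c)$.

*The run.* For $i=0,\dots,N$ we construct
$$a_i=(t_i,z_i),\quad x_i:=x+Ma_i,\quad\zeta_i\in A(x_i),\quad G_i\in\partial g(a_i),\quad P_i=(\beta_i,\pi_i):=M^*\zeta_i+G_i .$$
Start with $a_0:=(0,0)$, $\zeta_0:=p$ and $G_0:=(-c,-p)$. Then $P_0=(-K_0,0)$.

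For $i\ge1$ apply Lemma 2.2 and the sum rule to $H:=g+K_i|\cdot-a_{i-1}|$. With $\Delta_i:=a_i-a_{i-1}$, we obtain $a_i,\zeta_i,G_i$ and a functional $j_i$ such that
$$|P_i+K_ij_i|_*\le\delta,\qquad|j_i|_*\le1,\qquad\langle j_i,\Delta_i\rangle=|\Delta_i|.\tag{4}$$
Consequently, for $i=0,\dots,N$,
$$|\beta_i|+\lambda\|\pi_i\|=|P_i|_*\le K_i+\delta<\lambda\kappa.\tag{5}$$

*The run reaches $\bar a$.* Since $0\in A(y)$ and $g(\bar a)=0$,
$$\langle P_i,a_i-\bar a\rangle=\langle\zeta_i,x_i-y\rangle+\langle G_i,a_i-\bar a\rangle\ge g(a_i).$$
It follows that
$$\beta_i(t_i-\tau)\ge c|t_i-\tau|+(\kappa-\|\pi_i\|)\|z_i\| .$$
By (5), $\kappa-\|\pi_i\|>|\beta_i|/\lambda$. So, whenever $a_i\ne\bar a$,
$$\beta_i(t_i-\tau)>0,\qquad|\beta_i|\ge c,\qquad\|z_i\|\le\lambda|t_i-\tau|.\tag{6}$$
As $|\beta_N|\le\delta<c$, we have $a_N=\bar a$. Let $n\ge1$ be the first index with $a_n=\bar a$.

*All steps point forward.* We claim that
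$$t_i-t_{i-1}=|\Delta_i|,\qquad i=1,\dots,n.\tag{7}$$
Let $1\le i<n$ and assume that $t_{i-1}<\tau$, which is true for $i=1$. Write $j_i=(b,\chi)$. By (4), $|\beta_i+K_ib|<c$. By (6), $b$ is then nonzero and has the sign of $\tau-t_i$. Moreover,
$$b(t_i-t_{i-1})=|\Delta_i|-\langle\chi,z_i-z_{i-1}\rangle\ge(1-\lambda\|\chi\|)|\Delta_i|\ge|b|\,|\Delta_i| .$$
If $t_i>\tau$, then $b<0$ and hence $t_i\le t_{i-1}<\tau$, a contradiction. Thus $t_i<\tau$ and $b>0$, and (7) holds for $i$. By induction (7) holds for all $i<n$, and $t_{n-1}<\tau$. For $i=n$, (7) follows from the last inequality of (6) at the index $n-1$.

*The chain.* Discard the indices $i\le n$ with $\Delta_i=0$. For each remaining one take the link from $(x_{i-1},\zeta_{i-1})$ to $(x_i,\zeta_i)$ with duration $t_i-t_{i-1}$. These links form a chain which replaces the given link.

The velocities are $v+(z_i-z_{i-1})/(t_i-t_{i-1})$, so (7) gives (i). The second component of $G_i$ lies in $[-p,0]+\kappa B^*$, and $\|\pi_i\|<\kappa$ by (5). This gives (ii).

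Finally, by monotonicity of $\partial g$, (4), (5) and (7),
$$\langle\zeta_i-\zeta_{i-1},x_i-x_{i-1}\rangle\le\langle P_i-P_{i-1},\Delta_i\rangle\le(K_{i-1}-K_i+2\delta)|\Delta_i|\le\eta\,(t_i-t_{i-1}),$$
which is (iii). $\square$

A small defect does not imply a small jump. However, it allows us to divide the jump with little change of the velocity.

**Lemma 3.2.** *Under the assumptions of Lemma 3.1, the link can be replaced by a chain which satisfies* (i) *and* (ii)*, and in which all jumps and all durations are at most $\eta$.*

**Proof.** Take $\lambda'\in(0,\lambda)$ and $\kappa'\in(0,\kappa)$ with $\lambda'\kappa'>\rho$. Put $\mu:=\min\{\eta/3,\kappa-\kappa'\}$. Choose $N\in\mathbb N$ with
$$\tau/N\le\eta,\qquad(\|q-p\|+4\kappa)/N\le\eta/3 .$$
Lemma 3.1, applied with $\lambda'$ and $\kappa'$, gives a chain whose defects are at most $\mu(\lambda-\lambda')/N$.

Consider one link of this chain, from $(x',p')$ to $(y',q')$, with duration $\tau'$ and defect $\rho'$. For $\theta=k/N$, $k=0,\dots,N$, put
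$$(\bar x_k,\bar p_k):=(1-\theta)(x',p')+\theta(y',q').$$
If $\zeta\in A(u)$, then
$$\langle\zeta-\bar p_k,u-\bar x_k\rangle=(1-\theta)\langle\zeta-p',u-x'\rangle+\theta\langle\zeta-q',u-y'\rangle-\theta(1-\theta)\rho'\tau'\ge-\frac{\rho'\tau'}4 .$$
The number $\alpha:=(\lambda-\lambda')\tau'/(2N)$ satisfies $\alpha\mu>\rho'\tau'/4$. By Lemma 2.3 there are $p_k\in A(x_k)$ with $\|x_k-\bar x_k\|\le\alpha$ and $\|p_k-\bar p_k\|\le\mu$. For $k=0$ and $k=N$ we keep the original points.

Join consecutive points by links of duration $\tau'/N$. Their velocities differ from $(y'-x')/\tau'$ by at most $2\alpha N/\tau'=\lambda-\lambda'$. Their values lie in $[p,q]+(2\kappa'+\mu)B^*$. Their jumps are at most $\|q'-p'\|/N+2\mu\le\eta$. Treating every link in this way proves the lemma. $\square$

## 4. Proof of Theorem 1.1

Choose $\theta\in(0,\min\{\lambda,\kappa\})$ with $(\lambda-\theta)(\kappa-\theta)>\langle q-p,y-x\rangle$. Put $V:=\|y-x\|+\lambda$ and $\varepsilon_n:=2^{-n}\theta$ for $n\ge0$. For $n\ge1$ take $\eta_n\in(0,\varepsilon_n]$ with $V\eta_n<\varepsilon_n^2$.

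We construct chains $\mathcal C_n$, $n\ge1$, from $x$ to $y$, of total duration $1$, in which

- the velocities are within $\lambda-\varepsilon_{n-1}$ of $y-x$;
- the values lie in $[p,q]+2(\kappa-\varepsilon_{n-1})B^*$;
- the jumps and the durations are at most $\eta_n$.

To get $\mathcal C_1$, apply Lemma 3.2 with the parameters $\lambda-\theta$, $\kappa-\theta$, $\eta_1$ to the link from $(x,p)$ to $(y,q)$ of duration $1$.

Every link of $\mathcal C_n$ has defect at most $V\eta_n<\varepsilon_n^2$. So Lemma 3.2 applies to it with the parameters $\varepsilon_n,\varepsilon_n,\eta_{n+1}$. Replacing all links gives $\mathcal C_{n+1}$. The three properties persist, because $\varepsilon_{n-1}-\varepsilon_n=\varepsilon_n$ and the sets containing the values are convex.

The durations of $\mathcal C_n$ divide $[0,1]$ into intervals, which we take closed on the left and open on the right, except that the last one is closed. On each interval let $w_n(t)$ be the velocity of the corresponding link, and let $(y_n(t),\xi_n(t))\in\operatorname{gph}A$ be its initial point. By construction,
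$$\|w_{n+1}(t)-w_n(t)\|\le\varepsilon_n,\qquad\|\xi_{n+1}(t)-\xi_n(t)\|\le\eta_n+2\varepsilon_n\le3\varepsilon_n$$
for all $t$. Hence $w_n\to w$ and $\xi_n\to\xi$ uniformly. As uniform limits of right continuous step functions, $w$ and $\xi$ are right continuous and have left limits.

Put $u(t):=x+\int_0^tw$ and $\dot u:=w$. Since $\int_0^1w_n=y-x$, we have $u(1)=y$. Furthermore,
$$\Big\|y_n(t)-x-\int_0^tw_n\Big\|\le V\eta_n ,$$
so $y_n(t)\to u(t)$. The graph of $A$ is closed, hence $\xi(t)\in A(u(t))$ for every $t$. The estimates (1) follow by passing to the limit. $\square$

The next two examples show the limits of Theorem 1.1.

**Example 4.1.** In the Euclidean plane let $f(s,z):=\max\{|s|,1-Lz\}$, where $0<L<2/\lambda$. Take $x=p=(-1,0)$ and $y=q=(1,0)$, so that $\langle q-p,y-x\rangle=4$. A curve from $x$ to $y$ with $\|\dot u-(y-x)\|\le\lambda$ crosses the line $s=0$ at a point with $|z|\le\lambda/2$. The only subgradient there is $(0,-L)$, at distance $L$ from $[p,q]$. Letting $L\uparrow2/\lambda$ and $\kappa\downarrow4/\lambda$, we see that the constant $2$ in (1) cannot be replaced by a number smaller than $1/2$.

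**Example 4.2.** On the Hilbert space $\mathbb R\times\ell_2$ let $f(s,z):=\sum_{n\ge1}z_n$ if $z_n\ge2^{-n}|s|$ for all $n$, and $f(s,z):=+\infty$ otherwise. This function is proper, lower semicontinuous and convex, and $f(s,z)\ge|s|$. Equality holds at $x:=(-1,(2^{-n}))$ and $y:=(1,(2^{-n}))$, so both points lie in $\operatorname{dom}\partial f$.

If $z_n>2^{-n}|s|$, then the coordinate of any subgradient at $(s,z)$ corresponding to $z_n$ equals $1$. So every point of $\operatorname{dom}\partial f$ satisfies $z_n=2^{-n}|s|$ for some $n$.

A curve $u=(s,z)$ in $\operatorname{dom}\partial f$ from $x$ to $y$ therefore has $s(t_0)=z_n(t_0)=0$ for some $t_0$ and $n$. If $u$ is differentiable at $t_0$, then $z_n'(t_0)=0$, because $z_n\ge0$. Since $|s|\le2^nz_n$, also $s'(t_0)=0$, and so $\|u'(t_0)-(y-x)\|\ge2$. Thus for $\lambda<2$ every arc from $x$ to $y$ satisfying (1) has a corner.

## 5. Proof of Theorem 1.2

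We first approach $x$ through $\operatorname{dom}\partial f$ at a summable cost. Since $f$ has a continuous affine minorant, the numbers
$$\mu_n:=\inf\big(f+2^n\|\cdot-x\|\big)$$
are finite for large $n$. They are nondecreasing and at most $f(x)$. For large $n$, Ekeland's principle and the sum rule give $x_n$ and $p_n\in\partial f(x_n)$ with
$$f(x_n)+2^n\|x_n-x\|\le\mu_n+2^{-n},\qquad\|p_n\|\le2^{n+1}.$$
As $\mu_{n-1}\le f(x_n)+2^{n-1}\|x_n-x\|$, we get $2^{n-1}\|x_n-x\|\le\mu_n-\mu_{n-1}+2^{-n}$. Therefore
$$\sum_n2^n\|x_n-x\|<\infty.\tag{8}$$
In particular $x_n\to x$. Since $f(x_n)\le f(x)+2^{-n}$, lower semicontinuity gives $f(x_n)\to f(x)$.

Put $d_n:=\|x_{n+1}-x_n\|$. If $d_n=0$, join $x_{n+1}$ to $x_n$ by the constant arc $(x_n,p_n)$. Otherwise use Theorem 1.1 with $\lambda=d_n$ and $\kappa=2^{n+3}$. In both cases the arc has length at most $2d_n$, and $\|\xi\|\le2^{n+5}$ on it. By (8), the integrals of $(1+\|\xi\|)\|\dot u\|$ over these arcs have a finite sum.

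In the same way construct points $y_n\to y$ with $f(y_n)\to f(y)$, and arcs from $y_n$ to $y_{n+1}$ with a finite sum of these integrals. Fix a large $n$ and join $x_n$ to $y_n$ by Theorem 1.1, with $\lambda=\varepsilon/2$ and $\kappa$ large enough. Concatenate the arcs through
$$\dots,\ x_{n+1},\ x_n,\ y_n,\ y_{n+1},\ \dots$$
on consecutive intervals which exhaust $(0,1)$.

We obtain an arc with $u(0+)=x$, $u(1-)=y$ and $\int_0^1\|\xi\|\|\dot u\|<\infty$. Its length is at most $\|y-x\|+\varepsilon$ if $n$ is large enough. By Lemma 2.4, the integral of $\langle\xi,\dot u\rangle$ over the part between $x_k$ and $y_k$ equals $f(y_k)-f(x_k)$. Letting $k\to\infty$ gives the formula. $\square$

## 6. Proofs of Theorem 1.3 and Corollary 1.4

**Proof of Theorem 1.3.** Fix $\gamma\in(0,1/10)$, to be chosen small in terms of $\varepsilon$ and $m$.

*The discrete descent.* Suppose that $p_i\in A(x_i)$ is given and put $N_i:=\|p_i\|$. If $N_i=0$, stop. Otherwise let
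$$K_i:=(1-\gamma^2)N_i,\qquad\delta_i:=2^{-i-2}\gamma^2N_i,$$
and apply Proposition 2.1 to $K_i\|\cdot-x_i\|+\frac12(\|\cdot-x_i\|-1)_+^2$. With $d_i:=\|x_{i+1}-x_i\|$ and $K_i':=K_i+(d_i-1)_+$, we get $p_{i+1}\in A(x_{i+1})$ and $j\in S(x_{i+1}-x_i)$ such that
$$\|p_{i+1}+K_i'j\|\le\delta_i .$$
If $d_i>0$, put $e_i:=(x_{i+1}-x_i)/d_i$. By monotonicity,
$$-N_i\le\langle p_i,e_i\rangle\le\langle p_{i+1},e_i\rangle\le-K_i'+\delta_i\le-(1-2\gamma^2)N_i.\tag{9}$$
We always have $N_{i+1}\le K_i'+\delta_i$. For $d_i>1$, (9) gives $K_i'\le N_i+\delta_i$. Hence
$$N_{i+1}\le(1-\gamma^2/2)N_i\ \text{ if }d_i\le1,\qquad N_{i+1}\le(1+2^{-i-1}\gamma^2)N_i\ \text{ if }d_i>1.\tag{10}$$
In particular $N_i\le e^{\gamma^2}N_0$ for all $i$.

*Filling the steps.* Let $d_i>0$. By (9), $\langle p_{i+1}-p_i,x_{i+1}-x_i\rangle\le2\gamma^2N_id_i$. So Theorem 1.1 gives an arc from $x_i$ to $x_{i+1}$ with $\lambda=\gamma d_i$ and $\kappa=3\gamma N_i$. Rescale it to the duration $d_i/s_i$, where
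$$s_i:=\frac{\big((1-7\gamma)N_i\big)^m}{1+\gamma}.$$
By (1), (9) and (10), at every point of this arc
$$\|\dot u-s_ie_i\|\le\gamma s_i,\qquad\|\xi\|\le(1+7\gamma)N_i,\qquad\langle\xi,e_i\rangle\le-(1-7\gamma)N_i .$$
It follows that $\|\dot u\|\le((1-7\gamma)N_i)^m\le\|\xi\|^m$ and
$$\langle\xi,\dot u\rangle\le-(1-9\gamma)s_iN_i\le-\frac{(1-9\gamma)(1-7\gamma)^m}{(1+\gamma)(1+7\gamma)^{m+1}}\,\|\xi\|^{m+1}.$$
Also $\|\xi\|\le(1+7\gamma)e^{\gamma^2}\|p_0\|$. So (2) holds on all these arcs if $\gamma$ is small.

*Concatenation.* Put the arcs one after another, and let $T$ be their total duration. If $T=\infty$, the construction is complete. Let $T<\infty$. Since the $s_i$ are bounded, $\sum d_i<\infty$. Either the iteration stops at a zero $\bar x$ of $A$, or $x_i$ converges to a point $\bar x$ and $d_i\le1$ for large $i$. In the latter case $N_i\to0$ by (10), so again $0\in A(\bar x)$.

For $t\ge T$ set $u(t):=\bar x$, $\dot u(t):=0$ and $\xi(t):=0$. If infinitely many arcs accumulate at $T$, then $\dot u$ and $\xi$ tend to $0$ there. Thus we have an arc on $[0,\infty)$ satisfying (2).

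*The case $A=\partial f$.* Lemma 2.4, (2) and the inequality $\|\xi\|\ge|\partial f|(u)$ give (3). If $\dot u(t)=0$, then $\xi(t)=0$ by (2), so $u(t)$ is a minimizer.

The function $E:=f\circ u$ is nonincreasing. If it does not tend to $\inf f$, there are $y\in\operatorname{dom}f$ and $c>0$ with $E(t)\ge f(y)+c$ for all $t$. Put
$$R(t):=\|x_0-y\|+\int_0^t\|\xi\|^m .$$
Then $c\le\langle\xi(t),u(t)-y\rangle\le\|\xi(t)\|R(t)$. By (2), $E'\le-(1-\varepsilon)cR'/R$ almost everywhere. Since $E$ is bounded below, $R$ is bounded above. But then $R'\ge(c/\sup R)^m>0$ almost everywhere, a contradiction. $\square$

**Proof of Corollary 1.4.** The space $X$ is reflexive, so $A$ is of type (D). Moreover, $X^*$ is uniformly convex, and $J_r$ is single-valued and norm continuous.

First let $b=0$. Fix $p_0\in A(x_0)$ and apply Theorem 1.3 with $m=1/(r-1)$ and a tolerance $\varepsilon'$. Fix $t$ and put $k:=\|\xi(t)\|\le2\|p_0\|$. If $k=0$, then $J_r(\dot u)+\xi=0$ at $t$. Otherwise (2) gives $(1-\varepsilon')k^m\le\|\dot u\|\le k^m$. So $J_r(\dot u)/k$ and $-\xi/k$ belong to $B^*$, and
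$$\Big\langle\frac{J_r(\dot u)-\xi}{k},\frac{\dot u}{\|\dot u\|}\Big\rangle\ge(1-\varepsilon')^{r-1}+1-\varepsilon' .$$
The right hand side tends to $2$ as $\varepsilon'\to0$. By uniform convexity of $X^*$, for small $\varepsilon'$ we have $\|J_r(\dot u)+\xi\|\le\varepsilon/2$ for all $t$.

In general, choose a right continuous step function within $\varepsilon/2$ of $b$ which is constant near $T$. On its successive intervals, with values $b_k$, apply the first case to $A-b_k$. Each arc starts at the end point of the preceding one, which belongs to $\operatorname{dom}A$. Adding $b_k$ to the second components and concatenating gives the required arc of $A$. The last assertion follows because continuous functions are dense in $L^s(0,T;X^*)$. $\square$

## 7. Proof of Theorem 1.5

We apply Section 3 to $\partial f^*$. Its values lie in $X^{**}$, and the next lemma brings them back to $X$.

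**Lemma 7.1.** *Let $(x,p),(y,q)\in\operatorname{gph}\partial f$, let $\lambda,\kappa,\eta>0$ and $\lambda\kappa>\langle q-p,y-x\rangle$. There is a sequence $(x_i,p_i)_{i=0}^n$ in $\operatorname{gph}\partial f$, leading from $(x,p)$ to $(y,q)$, such that for $i=1,\dots,n$*
$$\|x_i-x_{i-1}\|\le\eta,\qquad\|p_i-p_{i-1}\|\le\eta,\qquad\|x_i-x\|\le\|y-x\|+3\kappa,$$
*and $\sum_{i=1}^n\|p_i-p_{i-1}\|\le\|q-p\|+2\lambda$.*

**Proof.** Apply Lemma 3.2, with a sufficiently small last parameter, to the operator $\partial f^*$ on $X^*$ and the link from $(p,x)$ to $(q,y)$ of duration $1$. At each junction, and at the two ends, we have two values of $\partial f^*$ at the same point. Since the values of $\partial f^*$ are convex sets, we may insert closely spaced points of the segment between them.

This gives a sequence $(\hat p_i,z_i)_{i=0}^n$ in $\operatorname{gph}\partial f^*$, with $n\ge2$, leading from $(p,x)$ to $(q,y)$. Its steps are at most $\eta/2$ in both components, and
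$$\sum_i\|\hat p_i-\hat p_{i-1}\|\le\|q-p\|+\lambda,\qquad\|z_i-x\|\le R:=\|y-x\|+2\kappa .$$

For $\hat x=(\hat x_1,\dots,\hat x_{n-1})\in X^{n-1}$ put $\hat x_0:=x$, $\hat x_n:=y$ and
$$F(\hat x):=\sum_{i=1}^{n-1}\big(f(\hat x_i)+f^*(\hat p_i)-\langle\hat p_i,\hat x_i\rangle\big)\ge0 .$$
Let $\hat x\mapsto L\hat x+b$ be the affine map into $X^{2n}$, equipped with the maximum norm, whose components are $2(\hat x_i-\hat x_{i-1})/\eta$ and $(\hat x_i-x)/R$ for $i=1,\dots,n$. The point $z:=(z_1,\dots,z_{n-1})$ of the bidual satisfies $F^{**}(z)=0$ and $\|L^{**}z+b\|\le1$.

The function $(\|\cdot\|-1)_+$ is continuous. By Fenchel-Rockafellar duality there is a functional $w$ with $\|w\|\le1$ such that
$$\begin{aligned}\inf_{\hat x}\big\{F(\hat x)+(\|L\hat x+b\|-1)_+\big\}&=-F^*(-L^*w)+\langle w,b\rangle-\|w\|\\&\le F^{**}(z)+\langle L^{**}z+b,w\rangle-\|w\|\le0 .\end{aligned}$$
So for every $\delta>0$ there is $\hat x$ with $F(\hat x)\le\delta$ and $\|L\hat x+b\|\le1+\delta$.

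By the Brøndsted-Rockafellar Theorem, each $(\hat x_i,\hat p_i)$ with $0<i<n$ is within $\sqrt\delta$, in both components, of some $(x_i,p_i)\in\operatorname{gph}\partial f$. We keep the two end points. Since $n$ is fixed, all the required inequalities hold for small $\delta$. $\square$

**Proof of Theorem 1.5.** Give $X\times X^*$ the maximum norm. Fix $\theta\in(0,1)$ and put $\varepsilon_k:=2^{-k}\theta$. We construct finite sequences $\mathcal S_k$ in $\operatorname{gph}\partial f$, leading from $(x,p)$ to $(y,q)$, with steps at most $\varepsilon_k^2$. Let $n_k$ denote the number of steps of $\mathcal S_k$, and let $\ell_k$ be the sum of the norms of their second components.

Lemma 7.1 with $\lambda=\theta$, $\eta=\varepsilon_1^2$ and a large $\kappa$ gives $\mathcal S_1$, with $\ell_1\le\|q-p\|+2\theta$. To obtain $\mathcal S_{k+1}$, apply Lemma 7.1 to each step of $\mathcal S_k$ with
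$$\kappa=\varepsilon_k,\qquad\lambda=\varepsilon_k(d+1/n_k),\qquad\eta=\varepsilon_{k+1}^2,$$
where $d$ is the norm of the second component of the step. This is allowed because the pairing of the two components is at most $\varepsilon_k^2d<\lambda\kappa$. We get $\ell_{k+1}+1\le(1+2\varepsilon_k)(\ell_k+1)$, and so
$$\ell_k+1\le e^{2\theta}\big(\|q-p\|+2\theta+1\big)\qquad\text{for all }k.\tag{11}$$
The points inserted into a step lie within $5\varepsilon_k$ of its initial point.

Parametrize the sequences by nested partitions of $[0,1]$, so that old points keep their parameters, and interpolate affinely. The interpolants of $\mathcal S_k$ and $\mathcal S_{k+1}$ differ by at most $6\varepsilon_k$. Hence they converge uniformly to a continuous path from $(x,p)$ to $(y,q)$.

The $k$-th interpolant stays within $\varepsilon_k^2$ of the closed set $\operatorname{gph}\partial f$, so the limit path lies in that set. Length is lower semicontinuous under uniform convergence. By (11), the second component of the limit has length at most $\|q-p\|+\varepsilon$ if $\theta$ is small.

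For the last assertion, let $f$ be the indicator function of the closed unit ball. The range of $\partial f$ is then the set of norm attaining functionals. $\square$

## References

[1] L. Ambrosio, N. Gigli, G. Savaré: *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, Basel (2008).

[2] H. Brézis: *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam (1973).

[3] A. Brøndsted, R. T. Rockafellar: *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. 16 (1965) 605–611.

[4] P. Colli: *On some doubly nonlinear evolution equations in Banach spaces*, Japan J. Indust. Appl. Math. 9 (1992) 181–203.

[5] A. Daniilidis, T. M. Le, D. Salas: *Metric compatibility and determination in complete metric spaces*, arXiv:2308.14877 (2023).

[6] C. De Bernardi, L. Veselý: *On support points and support functionals of convex sets*, Israel J. Math. 171 (2009) 15–27.

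[7] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis: *Curves of descent*, SIAM J. Control Optim. 53 (2015) 114–138.

[8] J.-P. Gossez: *Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs*, J. Math. Analysis Appl. 34 (1971) 371–395.

[9] M. Ivanov, N. Zlateva: *Slopes and Moreau-Rockafellar theorem*, arXiv:2309.03505 (2023).

[10] Y. Kōmura: *Nonlinear semi-groups in Hilbert space*, J. Math. Soc. Japan 19 (1967) 493–507.

[11] M. Konstantinov, N. Zlateva: *Epsilon subdifferential method and integrability*, J. Convex Analysis 29/2 (2022) 571–582.

[12] M. Marques Alves, B. F. Svaiter: *Brøndsted-Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces*, J. Convex Analysis 15 (2008) 693–706.

[13] M. Marques Alves, B. F. Svaiter: *A new old class of maximal monotone operators*, J. Convex Analysis 16 (2009) 881–890.

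[14] M. Marques Alves, B. F. Svaiter: *On Gossez type (D) maximal monotone operators*, J. Convex Analysis 17 (2010) 1077–1088.

[15] G. J. Minty: *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962) 341–346.

[16] S. Ohta, K.-T. Sturm: *Non-contraction of heat flow on Minkowski spaces*, Arch. Ration. Mech. Analysis 204 (2012) 917–944.

[17] R. R. Phelps: *Lectures on maximal monotone operators*, Extracta Math. 12 (1997) 193–230.

[18] A. Pinzi, F. Riva, G. Savaré: *A direct method for doubly nonlinear equations via convexification in spaces of measures and duality*, arXiv:2602.09808 (2026).

[19] M. Rmoutil: *Norm-attaining functionals need not contain 2-dimensional subspaces*, J. Funct. Analysis 272 (2017) 918–928.

[20] R. T. Rockafellar: *On the maximal monotonicity of subdifferential mappings*, Pacific J. Math. 33 (1970) 209–216.

[21] R. T. Rockafellar: *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. 149 (1970) 75–88.

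[22] R. T. Rockafellar: *On the virtual convexity of the domain and range of a nonlinear maximal monotone operator*, Math. Ann. 185 (1970) 81–90.

[23] L. Thibault, D. Zagrodny: *Determining functions by slopes*, Commun. Contemp. Math. 25 (2023), art. 2250014.

[24] L. Veselý: *A parametric smooth variational principle and support properties of convex sets and functions*, J. Math. Analysis Appl. 350 (2009) 550–561.

[25] M. D. Voisei, C. Zălinescu: *Strongly-representable monotone operators*, J. Convex Analysis 16 (2009) 1011–1033.

[26] C. Zălinescu: *Convex Analysis in General Vector Spaces*, World Scientific, Singapore (2002).
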